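# Computing nondegenerate mixed logit estimators with high probability by exchanging Monte Carlo draws

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixed logit models are usually estimated by maximising a simulated log-likelihood, built from $R$ draws for each of $I$ individuals. General results for this non-concave problem deliver only necessary optimality conditions, at a cost that is a power of the inverse accuracy. We describe a trust-region algorithm that exchanges one draw at a time and ends on the prescribed sample. For $R$ large enough, it then converges quadratically to a local maximiser with negative definite Hessian, except with probability $O((IR)^{-1/6}+(\sqrt I/R)^{2/3})$. Accuracy $\epsilon$ costs $O((IR)^2)+\log_2\log_2(1/\epsilon)$ iterations on average.

We assume that the initial level set lies in a known ball, around which the choice probabilities are bounded away from zero and the logit kernels have four derivatives with moment bounds. In every direction, the log-likelihood must also be strongly concave or have a noisy simulated slope. For utilities linear in the parameters, this follows from a rank condition on the data. The constants are polynomial in the number of parameters and in the assumed bounds, and the draws may even be discrete. In this generality the exponent $1/6$ is optimal, and three derivatives do not suffice.

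**Keywords:** Maximum simulated likelihood; Trust-region methods; Evaluation complexity; Second-order sufficient conditions; Mixed logit

## 1 Introduction

The mixed logit model represents differences in taste by treating the coefficients of a logit model as random. Its choice probabilities are integrals, which are replaced in practice by averages over random draws. The estimator is then defined by a sample average approximation (SAA) problem, which is smooth but not concave. The analyst needs more than a critical point of this problem. Without a negative definite Hessian the point need not be a local maximiser, and the usual standard errors are not defined.

Bastin, Cirillo and Toint [3] solve the SAA problem by a trust-region method with variable sample size, called BTRDA. They prove that its limit points are first- and second-order critical, assuming among other things that the estimated simulation error stays away from zero. Related sampling strategies have since been studied by Krejić and Krklec [17], Bellavia, Krejić and Morini [4], and Ha, Shashaani and Tran-Dinh [16].

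The cost of approximate criticality is now well understood. Nesterov and Polyak [20] need $O(\epsilon^{-3/2})$ iterations to reach a gradient of norm $\epsilon$ with curvature at most $\sqrt\epsilon$. With a third-order model, Birgin et al. [6] reach the same gradient norm in $O(\epsilon^{-4/3})$ iterations. Carmon et al. [7] show that neither exponent can be improved uniformly in the dimension. For finite sums, recent near-optimal bounds, also powers of $1/\epsilon$, are given and reviewed by Zhou [24].

None of these results guarantees that a local maximiser is found. Goyens and Royer [15] and Dragomir et al. [12] obtain this guarantee, with at most logarithmic dependence on $1/\epsilon$, but they assume quantitative nondegeneracy of the objective. Mei, Bai and Montanari [19] show that such a property passes from a true objective to its sample averages. For mixed logit, however, it is hard to verify and can be false, since the model need not be identified. Chiou and Walker [8] have observed that simulation can make even an unidentified model look identified.

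In this paper we show that simulation error can replace the nondegeneracy assumption. Our algorithm converges quadratically to a point satisfying the second-order *sufficient* conditions for the SAA problem with the prescribed draws. The effort needed to enter the quadratic regime does not depend on $\epsilon$, and is polynomial in the number of parameters. For fixed constants in the assumptions, the failure probability tends to zero when $\sqrt I/R\to0$. This is the classical condition for efficiency of simulated likelihood (Gouriéroux and Monfort [14]).

Compared with [3], we require four derivatives, exact Hessians, a large sample, and a known ball containing the initial level set. Their condition on the simulation error is replaced by Assumption A.3 below, which we prove for all linear utilities with data of full rank and finite eighth moments.

Several ingredients have precedents. That randomness improves conditioning is the theme of smoothed analysis (Spielman and Teng [22]; see Cortild and Cartis [10] for continuous optimisation). Beltrán and Pardo [5] follow a solution along a path of random polynomial systems. Replacing one observation is the device of Efron and Stein [13], and Anandkumar and Ge [2] exploit a quartic remainder at degenerate points. Here no noise is added to the problem, and the available randomness cannot be divided into arbitrarily small increments. This is why the fourth derivative matters.

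Section 2 presents the model and Section 3 the algorithm. The main theorem is proved in Section 4. Section 5 establishes its sharpness and, for continuous draws, also strengthens the theorem of [3] for BTRDA itself. Section 6 concludes.

## 2 The mixed logit model

### 2.1 The true and simulated problems

Individual $i\in\{1,\dots,I\}$ has chosen alternative $j_i$ among at most $J$. The utility $V_{ij}(w,\theta)$ depends on a random element $w$ and on parameters $\theta\in\mathbb R^m$. We set

$$
L_i(w,\theta)=\frac{e^{V_{ij_i}(w,\theta)}}{\sum_j e^{V_{ij}(w,\theta)}},\qquad P_i(\theta)=E[L_i(w,\theta)],\qquad LL(\theta)=\frac1I\sum_{i=1}^I\ln P_i(\theta).
$$

A *sample* $\omega=(\omega_{ir})$ consists of $N=IR$ draws. The SAA problem is to maximise

$$
SLL^R(\theta)=\frac1I\sum_{i=1}^I\ln SP_i(\theta),\qquad SP_i(\theta)=\frac1R\sum_{r=1}^R L_i(\omega_{ir},\theta).
$$

Our $R$ is the $R_{\max}$ of [3]. A critical point is *nondegenerate* if its Hessian is nonsingular.

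We write $\partial_v$ for the derivative with respect to $\theta$ along $v$. The operator norm of the symmetric tensor $\nabla^l f$ equals $\max_{\|v\|=1}|\partial_v^lf|$. We fix $D\ge1$, put $\mathcal S_t=\{\theta:\|\theta\|\le D+t\}$, and fix a starting point $\bar\theta\in\mathcal S_0$ before drawing the sample.

### 2.2 Assumptions and simulation error

For a unit vector $v$, define

$$
g_i(w)=\partial_v\!\left(\frac{L_i(w,\theta)}{P_i(\theta)}\right),\qquad \sigma^2(\theta,v)=\frac1I\sum_{i=1}^I E[g_i(w)^2].
$$

Each $g_i$ has mean zero, and $\sigma^2/N$ is the delta-method variance of $\partial_vSLL^R(\theta)$. We assume the following.

**A.0** The draws are independent copies of $w$, and further copies can be generated.

**A.1** Each $L_i(w,\cdot)$ is four times continuously differentiable on $\mathcal S_2$. On this set $\|\nabla^lL_i(w,\theta)\|\le b(w)^l$ for $l=1,\dots,4$, where $b\ge1$ and $E[b^8]\le\bar b^8<\infty$.

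**A.2** $P_i(\theta)\ge p>0$ for all $i$ and all $\theta\in\mathcal S_2$.

**A.3** There is $\kappa\in(0,1]$ such that, for all $\theta\in\mathcal S_2$ and all unit vectors $v$,

$$
\partial_v^2LL(\theta)\le-\kappa\qquad\text{or}\qquad\sigma(\theta,v)\ge\kappa .
$$

Some condition like A.3 is needed. If the utilities do not depend on $w$, the SAA problem is a general deterministic one, and may have only degenerate critical points.

Let $\Lambda=\max\{2,m,D,\bar b,1/p,1/\kappa\}$. We write $X\lesssim Y$ if $X\le\Lambda^cY$ for an absolute constant $c$. We measure the simulation error by

$$
e_i=\max_{0\le l\le2}\,\sup_{\mathcal S_2}\|\nabla^l(SP_i-P_i)\|,\qquad \bar e^{\,2}=\frac1I\sum_{i=1}^Ie_i^2,\qquad e_0=\sup_{\mathcal S_2}\Big|\frac1I\sum_{i=1}^I\Big(\frac{SP_i}{P_i}-1\Big)\Big| .
$$

**Lemma 1.** *Under A.0–A.2,*

$$
E[\bar e^{\,2}]\lesssim R^{-1},\qquad E[e_0]\lesssim N^{-1/2},\qquad \Pr\Big[\min_i\min_{\mathcal S_2}SP_i<p/2\Big]\lesssim I/R^2 .
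$$

*Proof.* We use a standard maximal inequality. Let $Y_1,\dots,Y_n$ be independent random functions on a subset of a ball of radius $\rho\ge1$ in $\mathbb R^d$. Suppose that $Y_k$ is bounded by $Z_k$ and $Z_k$-Lipschitz, with $\|Z_k\|_{L^q}\le z$ and $q\in\{2,4\}$. Then, for an absolute constant $C$,

$$
\Big\|\sup\Big|\frac1n\sum_k(Y_k-EY_k)\Big|\Big\|_{L^q}\le C\rho z\sqrt{d/n}. \tag{1}
$$

This follows from symmetrisation and chaining ([23], Sections 2.2 and 2.3). Indeed, given the $Y_k$, the Rademacher sum is sub-Gaussian for the metric $(\sum_kZ_k^2)^{1/2}\|x-y\|$, and the Euclidean entropy integral of the ball is $O(\rho\sqrt d)$.

For the first bound, apply (1) with $q=2$ to the $R$ functions $(\theta,v)\mapsto\partial_v^lL_i(\omega_{ir},\theta)$, $\|v\|\le1$, for each $l\le2$. One may take $Z=3b^3$. For the second, apply it to the $N$ functions $L_i(\omega_{ir},\cdot)/P_i$, with $Z=(b+\bar b)/p^2$. Finally, $q=4$ gives $E\sup|SP_i-P_i|^4\lesssim R^{-2}$. Markov's inequality and a sum over $i$ yield the third bound. □

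### 2.3 Linear utilities

For linear utilities, any loss of concavity is due to variation of the score across draws, and this variation also produces simulation noise. The proof below uses a form of the missing information identity of Louis [18].

**Proposition 1.** *Suppose that $V_{ij}-V_{ij_i}=z_{ij}(w)^T\theta$, where $\max\{1,\|z_{ij}(w)\|\}\le b_0(w)$ and $E[b_0^8]\le\bar b_0^8<\infty$. Suppose also that*

$$
\frac1I\sum_{i,j}E[z_{ij}z_{ij}^T]\succeq\gamma\,\mathrm{Id}\qquad\text{for some }\gamma>0. \tag{2}
$$

*Then A.1–A.3 hold for every $D$. If moreover $E\exp(4|z_{ij}^T\theta|)\le Q$ for all $i,j$ and $\theta\in\mathcal S_2$, then $\Lambda$ can be bounded by a polynomial in $m,D,J,\bar b_0,Q$ and $1/\gamma$.*

*Proof.* Let $\pi_{ij}$ be the logit probabilities and $u_{ij}=z_{ij}^Tv$. The derivatives $-\partial_v^l\ln L_i$ are the cumulants of $(u_{ij})_j$ under $(\pi_{ij})_j$. Since $L_i\le1$, A.1 holds with $b$ an absolute multiple of $b_0$.

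Put $q_i=\partial_v\ln L_i$ and $\chi_i=-\partial_v^2\ln L_i$. Then $|q_i|\le b_0$. As $u_{ij_i}=0$ and $\pi_{ij_i}=L_i$,

$$
\chi_i=\sum_{j<l}\pi_{ij}\pi_{il}(u_{ij}-u_{il})^2\ge L_i\sum_j\pi_{ij}u_{ij}^2. \tag{3}
$$

Differentiation gives

$$
\partial_v^2\ln P_i=\frac{E[L_i(q_i^2-\chi_i)]}{P_i}-\frac{E[L_iq_i]^2}{P_i^2}=E[g_iq_i]-\frac{E[L_i\chi_i]}{P_i}. \tag{4}
$$

By the Cauchy–Schwarz inequality and $P_i\le1$,

$$
\partial_v^2LL(\theta)\le\bar b_0\,\sigma(\theta,v)-\alpha,\qquad \alpha=\min_{\theta\in\mathcal S_2,\ \|v\|=1}\ \frac1I\sum_{i,j}E[L_i^2\pi_{ij}u_{ij}^2].
$$

Continuity, compactness and (2) give $\alpha>0$, so A.3 holds with $\kappa=\min\{1,\alpha/(2\bar b_0)\}$. Assumption A.2 holds by compactness as well.

For the quantitative claim, let $S_i=1/L_i=\sum_je^{z_{ij}^T\theta}$. Jensen's inequality gives $P_i\ge1/(JQ)$. Hölder's inequality gives

$$
E[L_i^{-2}\pi_{ij}^{-1}]=E[S_i^3e^{-z_{ij}^T\theta}]\le J^3Q
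$$

and, for any nonzero variable $X$ with a finite fourth moment,

$$
(E|X|)^2\ge (E X^2)^3/E X^4. \tag{5}
$$

Therefore

$$
E[L_i^2\pi_{ij}u_{ij}^2]\ge\frac{(E|u_{ij}|)^2}{J^3Q}\ge\frac{(Eu_{ij}^2)^3}{J^3Q\bar b_0^4}.
$$

Summing, and using (2) and the convexity of the cube, we obtain $\alpha\ge\gamma^3/(J^5Q\bar b_0^4)$. □

Consider for instance $V_{ij}=x_{ij}^T(\mu+\Gamma w)$ with $w\sim N(0,\mathrm{Id}_K)$. Here $\theta$ lists $\mu$ and any chosen entries of $\Gamma$, the others being zero. This covers the form of the models estimated in [3]. Condition (2) holds if

$$
\frac1I\sum_{i,j}(x_{ij}-x_{ij_i})(x_{ij}-x_{ij_i})^T\succeq\gamma\,\mathrm{Id},
$$

which is the rank condition of the ordinary multinomial logit. If the attribute differences have norm at most one, we may take $b_0^2=1+\|w\|^2$ and $Q=2e^{12(D+2)^2}$.

The mixed model need not be identified. When $\Gamma$ is unrestricted and $K\ge2$, $LL$ is invariant under rotations of $\Gamma$, and all its critical points with $\Gamma\ne0$ are degenerate.

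## 3 An exchange algorithm for the SAA problem

### 3.1 Safeguards and parameters

Let $\phi(x)=\ln x$ on $[p/2,1]$, and extend $\phi$ to $[0,p/2]$ by its Taylor polynomial of degree four at $p/2$. This function is increasing and of class $C^4$. It and its first four derivatives are $\lesssim1$ in absolute value. The algorithm works with

$$
F(\theta,\omega)=\frac1I\sum_{i=1}^I\phi(SP_i(\theta))-h(\theta),\qquad h(\theta)=|\phi(0)|\,\max\{0,\|\theta\|-D\}^5 .
$$

The penalty $h$ is convex and of class $C^4$, and it vanishes on $\mathcal S_0$ with its first four derivatives. For every sample and every $\theta\in\mathcal S_2$,

$$
F(\theta,\omega)\le0,\qquad F(\bar\theta,\omega)\ge\phi(0),\qquad F(\theta,\omega)\ge F(\bar\theta,\omega)\ \Rightarrow\ \theta\in\mathcal S_1. \tag{6}
$$

Define

$$
\delta=N^{-1/6}+(I/R^2)^{1/3}=N^{1/3}\big(N^{-1/2}+R^{-1}\big).
$$

Given a constant $M\ge7$, we set

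$$
\Psi=\frac{N^{-1/3}}{M},\qquad\lambda=M\Psi^2,\qquad\psi=\frac{\lambda}{8M},\qquad\tau=\frac{\lambda\psi^2}{4}=\frac1{256M^5N^2},\qquad T=\Big\lceil\frac{N^{4/3}}\delta\Big\rceil .
$$

### 3.2 Trust-region iterations on a fixed sample

On a given sample we use a trust-region method with fixed radius $\psi$. See Curtis, Lubberts and Robinson [11] for such methods, and Conn, Gould and Toint [9], Chapter 7, for the subproblem.

**Algorithm 1: Trust-region maximisation of $F(\cdot,\omega)$ from $\theta$**

**Step 0. Initialisation.** If $F(\theta,\omega)<F(\bar\theta,\omega)$, replace $\theta$ by $\bar\theta$.

**Step 1. Step calculation.** Compute a global maximiser $s$, over $\|s\|\le\psi$, of the model
$$\langle\nabla F(\theta,\omega),s\rangle+\tfrac12\langle s,\nabla^2F(\theta,\omega)s\rangle .$$

**Step 2. Acceptance test.** If $F(\theta+s,\omega)\ge F(\theta,\omega)+\tau$, call the iteration successful, replace $\theta$ by $\theta+s$ and go to Step 1. Otherwise return $\theta$.

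By (6), this algorithm terminates, and after Step 0 its iterates lie in $\mathcal S_1$.

### 3.3 The variable sample strategy

An *exchange* of a sample picks a pair $(i,r)$ uniformly at random and replaces $\omega_{ir}$ by a fresh draw. We generate a sequence of exchanges starting from the prescribed sample, and then traverse it in the opposite direction.

**Algorithm 2: Trust-region maximisation with exchanges**

**Step 0. Initialisation.** The sample $\omega$ is given. Choose $n$ uniformly in $\{0,\dots,T-1\}$ and set $\omega^n=\omega$. For $k=n,\dots,1$, let $\omega^{k-1}$ be an exchange of $\omega^k$. Obtain $\theta_0$ by applying Algorithm 1 to $F(\cdot,\omega^0)$ from $\bar\theta$. Set $k=0$.

**Step 1. Curvature.** Compute the largest eigenvalue $\nu_k$ of $\nabla^2F(\theta_k,\omega^k)$ and an associated unit eigenvector $v_k$. If $k=n$, go to Step 4.

**Step 2. Long step.** Let $y_k$ maximise $F(\cdot,\omega^{k+1})$ among the five points $\theta_k+tv_k$, $t\in\{0,\pm\Psi/2,\pm\Psi\}$.

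**Step 3. Reoptimisation.** Obtain $\theta_{k+1}$ by applying Algorithm 1 to $F(\cdot,\omega^{k+1})$ from $y_k$. Increase $k$ by one and return to Step 1.

**Step 4. Final phase.** If $\nu_n>-\lambda$, report failure. Otherwise apply Newton's method to $F(\cdot,\omega)$ from $x_0=\theta_n$, producing $x_1,x_2,\dots$. Report failure if an iterate is undefined or leaves $\mathcal S_2$.

Ties are broken by fixed measurable rules. After a failure one can still revert to BTRDA.

The role of Step 2 can be seen from orders of magnitude, with $I$ fixed. An exchange lowers the objective by at most about $N^{-3/2}$ on average, and changes its slope along a flat direction by about $1/N$. A step justified by a cubic remainder converts this slope into an increase of order $N^{-3/2}$, which merely matches the loss. The long step gains $N^{-4/3}$. Since the objective is bounded, flat directions must then be rare.

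## 4 Convergence to nondegenerate solutions of the SAA problem

Throughout this section we assume A.0–A.3 and

$$
M\ge\Lambda^{a},\qquad M^5\delta<1, \tag{7}
$$

where $a$ is a sufficiently large absolute constant. The exponents hidden in $\lesssim$ never depend on $a$ or $M$. In particular $M\ge\max\{7,|\phi(0)|\}$. The second inequality in (7) implies

$$
R\ge M,\qquad N\ge M^6,\qquad T\le2N^{4/3}/\delta\le2N^{3/2}.
$$

### 4.1 The effect of an exchange

We call a sample *regular* if

$$
\frac1N\sum_{i,r}b(\omega_{ir})^4\le2\bar b^4,\qquad \min_i\min_{\mathcal S_2}SP_i\ge\frac p2,\qquad \bar e^{\,2}\le\frac1M .
$$

For such a sample $F=SLL^R-h$ on $\mathcal S_2$. Chebyshev's inequality, Lemma 1 and Markov's inequality give

$$
\Pr[\omega\text{ is not regular}]\le\frac1N+\frac{MI}{R^2}+\frac{M^2}R\le3M^2\delta. \tag{8}
$$

Let $B(\omega)=\max_{l=3,4}\sup_{\mathcal S_2}\|\nabla^lF(\cdot,\omega)\|$. A directional derivative of order $l$ of $\phi(SP_i)$ is a sum of terms $\phi^{(k)}(SP_i)\prod_s\partial_v^{l_s}SP_i$ with $\sum_sl_s=l$. By Hölder's inequality, each product is at most $\frac1R\sum_rb(\omega_{ir})^l$ in absolute value. Hence, for every sample,

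$$
B(\omega)\lesssim\frac1N\sum_{i,r}b(\omega_{ir})^4. \tag{9}
$$

In particular, $B(\omega)\le M$ if $\omega$ is regular.

In the next three lemmas $\omega'$ is an exchange of $\omega$, and $E'$ denotes expectation over the exchange only.

**Lemma 2 (Average loss).** *There is a function $A\ge0$ with $E[A(\omega)]\le M\delta N^{-4/3}$ such that, for every sample and every $\theta\in\mathcal S_2$,*

$$
E'[F(\theta,\omega')]\ge F(\theta,\omega)-A(\omega).
$$

*Proof.* Let $c=\max|\phi''|$. Given the selected individual $i$, the change in $SP_i$ is at most $1/R$ in absolute value and has mean $(P_i-SP_i)/R$. Taylor's theorem gives

$$
E'[F(\theta,\omega')]-F(\theta,\omega)\ge\frac1N\Big(\frac1I\sum_i\phi'(SP_i)(P_i-SP_i)-\frac cR\Big).
$$

Since $\phi'(P_i)=1/P_i$, we have $\phi'(SP_i)(P_i-SP_i)\ge1-SP_i/P_i-ce_i^2$. We may therefore take $A=(e_0+c\bar e^{\,2}+c/R)/N$. Lemma 1 bounds its mean as stated. □

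**Lemma 3 (Slope along a flat direction).** *Let $\omega$ be regular, $\theta\in\mathcal S_2$ and $\|v\|=1$, with $\partial_v^2F(\theta,\omega)>-\lambda$. Then*

$$
E'|\partial_vF(\theta,\omega')|\ge\frac1{MN},\qquad E'\max\{0,-\partial_v^2F(\theta,\omega')\}\le2\lambda,\qquad E'[B(\omega')]\le M. \tag{10}
$$

*Proof.* The third bound follows from (9), whose right-hand side has mean at most $3\bar b^4$ after the exchange.

For the second bound, we use

$$
\partial_v^2\phi(SP_i)=\phi'(SP_i)\,\partial_v^2SP_i+\phi''(SP_i)(\partial_vSP_i)^2. \tag{11}
$$

Suppose that $\omega_{ir}$ is replaced by $w$, and let $\hat b=b(\omega_{ir})+b(w)$. For $l=0,1,2$, the quantity $\partial_v^lSP_i$ changes by at most $\hat b^l/R$. Before the exchange, both $|\partial_v^2SP_i|$ and $(\partial_vSP_i)^2$ are at most $\beta_i=\frac1R\sum_sb(\omega_{is})^2$. So (11) changes by $\lesssim(\beta_i+\hat b^2)/R$. Dividing by $I$, averaging and using regularity, we get

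$$
E'|\partial_v^2F(\theta,\omega')-\partial_v^2F(\theta,\omega)|\le M/N\le\lambda ,
$$

where the last inequality uses $N\ge M^6$. The second bound follows.

We now prove the first bound. Comparing (11) with the same expression for $P_i$, and using $|\partial_v^lP_i|\le\bar b^l$, we find

$$
|\partial_v^2SLL^R(\theta)-\partial_v^2LL(\theta)|\lesssim\bar e+\bar e^{\,2}\le2M^{-1/2}.
$$

For $a$ large, this difference and $\lambda$ are both at most $\kappa/2$. As $h$ is convex, we deduce that $\partial_v^2LL(\theta)>-\kappa$. Assumption A.3 then gives $\sigma(\theta,v)\ge\kappa$. Since $|g_i|\le(b+\bar b)/p^2$, inequality (5), applied with $i$ uniformly distributed, yields

$$
\frac1I\sum_iE|g_i(w)|\ge\frac{\kappa^3p^4}{4\bar b^2}. \tag{12}
$$

Fix $(i,r)$. Let $u(w)$ and $\zeta(w)$ be the values of $\partial_vF$ and of the pair $(SP_i,\partial_vSP_i)$ at $\theta$ after $\omega_{ir}$ has been replaced by $w$. Put $\Phi(x,y)=\phi'(x)y$ and $\zeta^*=(P_i,\partial_vP_i)$. For two independent fresh draws $w$ and $\tilde w$,

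$$
I\,(u(w)-u(\tilde w))=\Phi(\zeta(w))-\Phi(\zeta(\tilde w)),\qquad
\langle\nabla\Phi(\zeta^*),\zeta(w)-\zeta(\tilde w)\rangle=\frac{g_i(w)-g_i(\tilde w)}R .
$$

Let $\tilde b=b(w)+b(\tilde w)$. Then $\|\zeta(w)-\zeta(\tilde w)\|\le2\tilde b/R$. Since $|\partial_vP_i|\le\bar b$, every $\zeta$ on the segment between these two points satisfies

$$
\|\nabla\Phi(\zeta)-\nabla\Phi(\zeta^*)\|\lesssim\|\zeta-\zeta^*\|\lesssim e_i+\frac{b(\omega_{ir})+\tilde b}R .
$$

The mean value theorem now gives

$$
\big|N(u(w)-u(\tilde w))-(g_i(w)-g_i(\tilde w))\big|\lesssim\tilde b\,\Big(e_i+\frac{b(\omega_{ir})+\tilde b}R\Big).
$$

The mean of the right-hand side over $i,r,w,\tilde w$ is $\lesssim\bar e+1/R\le2M^{-1/2}$. Moreover $2E|u(w)|\ge E|u(w)-u(\tilde w)|$. Because $g_i$ has mean zero, Jensen's inequality gives $E|g_i(w)-g_i(\tilde w)|\ge E|g_i(w)|$. With (12), we obtain

$$
2N\,E'|\partial_vF(\theta,\omega')|\ge\frac{\kappa^3p^4}{4\bar b^2}-\Lambda^{c}M^{-1/2}
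$$

for an absolute constant $c$. The right-hand side is at least $2/M$ when $a$ is large. □

**Lemma 4 (Gain of the long step).** *Under the hypotheses of Lemma 3, with $\theta\in\mathcal S_1$,*

$$
E'\Big[\max_{t\in\{0,\pm\Psi/2,\pm\Psi\}}F(\theta+tv,\omega')-F(\theta,\omega')\Big]\ge M^{-3}N^{-4/3}.
$$

*Proof.* Let $f(t)=F(\theta+tv,\omega')$, and let $\ell(t)=f'(0)t+f'''(0)t^3/6$ be the odd part of its cubic Taylor polynomial. The cubic term cancels in the identity

$$
8\ell(\Psi/2)-\ell(\Psi)=3f'(0)\Psi .
$$

Since $\ell$ is odd, one of the four nonzero trial values of $t$ satisfies $\ell(t)\ge|f'(0)|\Psi/3$. For that value,

$$
f(t)-f(0)\ge\frac\Psi3|f'(0)|-\frac{\Psi^2}2\max\{0,-f''(0)\}-\frac{\Psi^4}{24}B(\omega').
$$

Take expectations and use (10), with $1/(MN)=M^2\Psi^3$ and $\lambda=M\Psi^2$. The expected gain is at least

$$
M\Psi^4\Big(\frac M3-1-\frac1{24}\Big)\ge M\Psi^4=M^{-3}N^{-4/3}.\qquad\square
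$$

### 4.2 Local convergence

The final phase is covered by the usual Newton–Kantorovich argument.

**Lemma 5.** *If $\omega$ is regular and $\nu_n\le-\lambda$, the iterates of Step 4 converge to a point $\theta^*$ in the interior of $\mathcal S_2$. This point satisfies*

$$
\nabla F(\theta^*,\omega)=0,\qquad\nabla^2F(\theta^*,\omega)\preceq-\tfrac34\lambda\,\mathrm{Id},\qquad F(\theta^*,\omega)\ge F(\bar\theta,\omega).
$$

*For $j\ge1$, both $\|x_j-\theta^*\|$ and $\|\nabla F(x_j,\omega)\|$ are at most $12^{-2^j}$.*

*Proof.* Let $s$ be the step rejected at the end of the last call of Algorithm 1. As $B(\omega)\le M$, its model increase is less than $\tau+M\psi^3/6<\lambda\psi^2/2$. The model is $\lambda$-strongly concave, so this increase is at least $\lambda\|s\|^2/2$. Hence $\|s\|<\psi$, and $s$ is the Newton step at $x_0=\theta_n$.

On the ball $\mathcal B$ of radius $2\psi$ about $\theta_n$, the largest eigenvalue of the Hessian is at most $-\lambda+2M\psi=-3\lambda/4$. Let $d_j=\|x_{j+1}-x_j\|$. While the iterates stay in $\mathcal B$,

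$$
\|\nabla F(x_{j+1},\omega)\|\le\frac M2d_j^2,\qquad d_{j+1}\le\frac{2M}{3\lambda}d_j^2=\frac{d_j^2}{12\psi}.
$$

By induction, $d_j\le12\psi\cdot12^{-2^j}$ and $d_{j+1}\le d_j/12$, and the iterates stay within $12\psi/11$ of $\theta_n$. They converge to a critical point $\theta^*$. The two error bounds follow because $144\psi/11\le1$ and $72M\psi^2\le1$. By concavity $\theta^*$ maximises $F(\cdot,\omega)$ on $\mathcal B$, so $F(\theta^*,\omega)\ge F(\theta_n,\omega)\ge F(\bar\theta,\omega)$. □

### 4.3 Second-order sufficient optimality

We can now prove the main result. Probabilities and expectations refer to both the sample $\omega$ and the random choices of the algorithm.

**Theorem 1 (Convergence to a nondegenerate maximiser).** *There is an absolute constant $a$ with the following property. Suppose that A.0–A.3 hold, that $M\ge\Lambda^a$ and that $M^5\delta<1$. Then Algorithm 2 reaches Step 4 after at most $2(IR)^{3/2}$ long steps and, on average, at most $770M^6(IR)^2$ trust-region iterations. With probability at least*

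$$
1-M^5\Big[(IR)^{-1/6}+\big(\sqrt I/R\big)^{2/3}\Big],
$$

*the following statements all hold.*

1. *The iterates $x_j$ converge to a local maximiser $\theta^*$ of $SLL^R-h$, at which every eigenvalue of the Hessian is at most $-\frac{3}{4M}(IR)^{-2/3}$. Moreover $SLL^R(\theta^*)\ge SLL^R(\bar\theta)$.*
2. *For every $\epsilon\in(0,1/4]$ and every $j\ge\log_2\log_2(1/\epsilon)$,*
$$\|x_j-\theta^*\|\le\epsilon\qquad\text{and}\qquad\|\nabla(SLL^R-h)(x_j)\|\le\epsilon .$$
3. *If the level set $\{\theta\in\mathcal S_2:SLL^R(\theta)\ge SLL^R(\bar\theta)\}$ lies in $\mathcal S_0$, then $\theta^*$ is a nondegenerate local maximiser of $SLL^R$ itself, with the same eigenvalue bound.*

*Proof.* If $\omega$ satisfies A.0 and $\omega'$ is an exchange of it, the pairs $(\omega,\omega')$ and $(\omega',\omega)$ have the same law. Repeated exchanges therefore form a stationary reversible Markov chain. Given $n$, the sequence $(\omega^0,\dots,\omega^n)$ thus has the same law as if $\omega^0$ had been drawn according to A.0 and each $\omega^{k+1}$ were an exchange of $\omega^k$.

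We may consequently analyse this forward chain, run with Steps 1–3 up to index $T$, and choose $n$ independently afterwards. The quantities $\theta_k$, $\nu_k$ and $v_k$ depend only on $\omega^0,\dots,\omega^k$. Lemmas 2 and 4 therefore apply conditionally on these samples.

Define the nonnegative gains

$$
G_{-1}=F(\theta_0,\omega^0)-F(\bar\theta,\omega^0),\qquad G_k=F(\theta_{k+1},\omega^{k+1})-F(\theta_k,\omega^{k+1})\quad(k\ge0).
$$

Lemma 2 and stationarity give

$$
E[F(\theta_{k+1},\omega^{k+1})]\ge E[F(\theta_k,\omega^k)]+E[G_k]-M\delta N^{-4/3}.
$$

Summing over $k$ and using (6), we obtain

$$
\sum_{k=-1}^{T-1}E[G_k]\le|\phi(0)|+TM\delta N^{-4/3}\le3M. \tag{13}
$$

Each successful trust-region iteration contributes at least $\tau$ to the total gain, and no other step decreases it. Each of the at most $T$ calls of Algorithm 1 has exactly one unsuccessful iteration. The expected number of iterations is hence at most $3M/\tau+T\le770M^6N^2$. The number of long steps is $n<T\le2N^{3/2}$.

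Let $U_k$ be the event that $\omega^k$ is regular and $\nu_k>-\lambda$. Since $G_k$ is at least the gain of the long step, Lemma 4 gives $E[G_k]\ge M^{-3}N^{-4/3}\Pr[U_k]$. By (13),

$$
\Pr[U_n]=\frac1T\sum_{k=0}^{T-1}\Pr[U_k]\le\frac{3M^4N^{4/3}}T\le3M^4\delta .
$$

Together with (8), this shows that $\omega^n=\omega$ is regular and $\nu_n\le-\lambda$, except with probability at most $3M^2\delta+3M^4\delta\le M^5\delta$.

On that event $F=SLL^R-h$ on $\mathcal S_2$. Since $\lambda=N^{-2/3}/M$, $h\ge0$ and $h(\bar\theta)=0$, Lemma 5 gives statements 1 and 2. Under the hypothesis of statement 3 we have $\theta^*\in\mathcal S_0$, where the gradient and Hessian of $h$ vanish. □

The level set condition cannot simply be dropped, since with perfectly separated data $SLL^R$ has no critical point. By Proposition 1, the theorem applies to every linear model with normal coefficients and data of full rank, whether identified or not, once $R$ is large enough.

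## 5 Assessment of the result

### 5.1 Sharpness

Neither the exponent $1/6$ nor the fourth derivative is an artefact of the proof.

**Theorem 2 (Sharpness).** *Let $I=m=D=1$. There is an absolute constant $c>0$ such that the following hold for every even $R$.*

1. *There is a binary mixed logit model satisfying A.0–A.3, with $b=1$, $p=1/4$ and $\kappa=1/100$, for which, with probability at least $cR^{-1/6}$, neither $SLL^R$ nor $SLL^R-h$ has a nondegenerate critical point in $\mathcal S_2$.*
2. *If the bounds in A.1 are imposed only for $l\le3$, there is such a model for which this probability is at least $3/4$.*

*Proof.* Let $w=\pm1$ with equal probabilities. For an integer $1\le n\le R$, define $f$ by $f(0)=0$ and

$$
f'(\theta)=\frac2R\Big(n\theta-\frac{\sin(2\pi n\theta)}{2\pi}\Big).
$$

The function $f'$ is odd and strictly increasing. On $\mathcal S_2=[-3,3]$ we have $0\le f\le9$, $|f'|\le7$, $|f''|\le4$, and

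$$
|f'''|\le4\pi n^2/R,\qquad|f''''|\le8\pi^2n^3/R .
$$

Set

$$
L_1(w,\theta)=\frac12+\frac{w\theta-f(\theta)}{100}.
$$

This lies in $[0.38,0.53]$, so A.2 holds. It is the binary logit probability for the utility difference $\ln(L_1/(1-L_1))$. Since $\theta P_1'(\theta)\le0$,

$$
|g_1(w)|=\frac{P_1-\theta P_1'}{100P_1^2}\ge\frac1{100},
$$

which gives A.3. The bounds in A.1 hold with $b=1$ for $l\le4$ if $n=\lfloor R^{1/3}\rfloor$, and for $l\le3$ if $n=\lceil\sqrt R\rceil$.

Write $\sum_r\omega_{1r}=2j$, where $j$ is an integer, and suppose that $|j|\le n$. The derivative $SP_1'=(2j/R-f')/100$ is positive to the left of $j/n\in[-1,1]$ and negative to its right. Hence $j/n$ is the only critical point of $SLL^R$ in $\mathcal S_2$, and also the only one of $SLL^R-h$. It is degenerate because $f''(j/n)=0$.

For $n=\lfloor R^{1/3}\rfloor$, Stirling's formula shows that each value of $j$ in $[-n,n]$ has probability at least an absolute multiple of $R^{-1/2}$. This proves the first statement. For $n=\lceil\sqrt R\rceil$, Chebyshev's inequality and $\operatorname{Var}j=R/4$ prove the second. □

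For $I=1$, Theorem 1 bounds the failure probability by $2M^5R^{-1/6}$. No algorithm seeking a nondegenerate maximiser can thus improve its order over the class of models considered, whatever its running time.

### 5.2 Continuous draws and the BTRDA algorithm

The preceding example uses discrete draws and nonlinear utilities. For the usual linear models, identity (4) also excludes degeneracy altogether, although without any complexity bound. The dimension count below is in the spirit of Sontag [21] and Amir et al. [1].

**Theorem 3 (Almost sure nondegeneracy).** *Assume A.0 and the setting of Proposition 1, including (2). Suppose that $w$ has a density on $\mathbb R^K$, that the $z_{ij}$ are real analytic on $\mathbb R^K$, and that $R\ge2m+2$. Then, almost surely, every critical point of $SLL^R$ in $\mathbb R^m$ is nondegenerate.*

*Proof.* Let $H(w,y)$ be a vector-valued analytic function on $\mathbb R^K\times\mathbb R^d$, with $d<R$. We claim that almost every $(w_1,\dots,w_R)$ satisfies, for all $y$,

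$$
H(w_r,y)=0\ \text{ for }r=1,\dots,R\quad\Longrightarrow\quad H(\cdot,y)\equiv0. \tag{14}
$$

Suppose that (14) fails at $y$. For each $r$, analyticity provides a partial derivative $H_r$ in $w$ of a component of $H$, possibly of order zero, with $H_r(w_r,y)=0$ and $\nabla_wH_r(w_r,y)\ne0$. For each of the countably many choices of $(H_r)_r$, these conditions define a manifold of dimension $d+RK-R<RK$. Its projection on $(w_1,\dots,w_R)$ is a null set, which proves the claim.

We apply (14) to $\nabla_w(\partial_vL_i-cL_i)$ with $y=(\theta,v,c)$, and to $z_{ij}(w)^Tv$ with $y=v$. Take a sample outside the resulting null sets. We show that the Jacobian of $\nabla_\theta SLL^R$ with respect to $(\theta,\omega)$ has rank $m$ at every $\theta$.

If not, some unit vector $v$ satisfies $\partial_v^2SLL^R=0$ and $\nabla_\omega\partial_vSLL^R=0$. Put $c_i=\partial_vSP_i/SP_i$ and $W_i(w)=\partial_vL_i(w,\theta)-c_iL_i(w,\theta)$. Then

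$$
0=\nabla_{\omega_{ir}}\partial_vSLL^R=\frac{\nabla_wW_i(\omega_{ir})}{N\,SP_i}.
$$

By (14), $W_i$ is constant. It is zero because $\sum_rW_i(\omega_{ir})=0$. Now apply (4) to the empirical distribution of the draws, for which $g_i=W_i/SP_i=0$. As $\partial_v^2SLL^R=0$, every $\chi_i(\omega_{ir})$ vanishes. By (3) and (14), $z_{ij}^Tv\equiv0$ for all $i$ and $j$, contradicting (2).

The zeros of $\nabla_\theta SLL^R$ at which this Jacobian has rank $m$ form a smooth manifold. The critical points of its projection on $\omega$ are exactly those where $\nabla_\theta^2SLL^R$ is singular. By Sard's theorem, the corresponding samples form a null set. □

Theorem 3 of [3] states that, under its hypotheses, every limit point of BTRDA is second-order critical for $SLL^{R_{\max}}$. For the models just considered and $R_{\max}\ge2m+2$, every such limit point is therefore almost surely a local maximiser with negative definite Hessian.

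## 6 Conclusion

We have shown that the draws defining a simulated likelihood also help to maximise it. Under A.0–A.3 and a level set condition, and for a large enough sample, exchanging them one at a time leads with high probability to a nondegenerate local maximiser of the prescribed SAA problem. The cost is polynomial in the size and constants of the problem, and doubly logarithmic in the inverse accuracy.

These guarantees are theoretical. The sample sizes required by (7) are far above those used in practice, our bound on $\Lambda$ for normal coefficients is exponential in $D^2$, and we have not run numerical experiments. It remains open whether the term $(\sqrt I/R)^{2/3}$ is necessary, and whether the iteration count can be reduced by combining exchanges with the small initial samples of [3].
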